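# One multiplier for variations of all orders in discrete inclusions with end point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete inclusions $x_i\in f_i(x_{i-1},U_i)$, with $f_i$ continuous and continuously differentiable in the state, under $k$ smooth end point constraints. No constraint qualification is assumed. We prove that a locally optimal process has a single Fritz John multiplier which is nonnegative on the variations of every order, in every time interval that avoids a set of at most $k$ steps. This bound is sharp.

For stationary inclusions with invertible linearized drift, the method characterizes local controllability at a rest point in two settings: for tame (for instance analytic) data, and at the quadratic rate for $C^2$ data with a closed conic control set. In particular, an analytic system with a semialgebraic control set, whose linearized drift has no eigenvalue in $[0,\infty)$, is locally controllable if and only if it is accessible.

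**Keywords:** discrete inclusion, higher-order necessary conditions, reachable set, local controllability.

**2020 Mathematics Subject Classification:** 49K21, 93B05, 93C55.

## 1. Introduction

Our subject is the problem

$$\text{minimize}\quad g_0(x_N) \tag{1.1}$$

among the sequences that satisfy

$$x_i\in F_i(x_{i-1})=f_i(x_{i-1},U_i),\quad i=1,\dots,N,\qquad x_0\in X_0, \tag{1.2}$$

and the $k$ end point constraints

$$g_j(x_N)\le 0\quad(1\le j\le l),\qquad g_j(x_N)=0\quad(l<j\le k). \tag{1.3}$$

The maps $f_i$ are continuous and continuously differentiable in the state, the functions $g_j$ are of class $C^1$, and the sets $X_0$, $U_i$ are arbitrary.

Cernea [15] obtained second-order necessary conditions for Lipschitz inclusions by approximating the reachable set. His constraint qualification is a first-order controllability condition, related to [26]. When second-order conditions are put in dual form, the multiplier in general depends on the critical direction [11]. The reason is that two higher-order variations acting at the same steps cannot be added, so the tangent cone to the reachable set need not be convex. In continuous time one avoids this by shifting variations slightly [23], although that is not always possible [12]. Discrete time leaves no room for small shifts.

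We show that this lack of convexity is confined to a few steps. By Theorem 3.2, *one multiplier serves for all variations, of all orders, that avoid at most $k$ exceptional steps*. The bound does not depend on the horizon or on the dimensions of the state and the controls. Differentiability in the state cannot be weakened to a Lipschitz condition (Remark 3.4).

For a stationary system at a rest point, with invertible linearized drift $A$, the same argument leads to conditions that are necessary and sufficient for local controllability.

- A tame system is locally controllable exactly when it is accessible and no eigenvector of $A^T$ with positive eigenvalue supports all its reachable sets tangentially (Theorem 4.4). If $A$ has no positive eigenvalue, accessibility alone decides the question, however degenerate the system is.
- For analytic systems with a semialgebraic control set, local controllability is guaranteed by finitely many derivatives whenever it holds (Corollary 4.7).
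- For $C^2$ systems with a closed conic control set, controllability at the quadratic rate is characterized by a second-order eigenvector test. For unconstrained controls this is a finite frequency test (Theorem 4.9).

The closest optimality results are the index theorems of Agrachev and Arutyunov ([2, 4]; see also [5], and [9, 24] for discrete systems). They give a multiplier whose Hessian is nonnegative on a subspace of bounded codimension. For unconstrained controls they imply a second-order statement of the type of Corollary 3.3. They do not give one multiplier for cones of constrained variations, or for higher orders. The bound $k$ also recalls the Shapley–Folkman estimates for separable programs [6], and convexification by time shifts underlies the lossless S-procedure [25].

Eigenvector criteria for controllability are known for linear systems with constrained controls [13, 17], including sparse controls [21], and for convex processes [7]. Theorem 4.4 is their counterpart for nonlinear systems. Accessibility in discrete time is studied in [20]. In continuous time, higher-order variations are used to prove controllability in [18], and quadratic obstructions are analysed in [10, 14]. Corollary 4.7 answers a discrete-time version of a question of Agrachev [1]; see [19] for continuous time.

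Section 2 contains the definitions and a combinatorial lemma. Section 3 treats arbitrary processes and Section 4 treats rest points.

## 2. Preliminaries

We write $C^+$ for the positive dual cone of $C$, $\mathbf B$ for the closed unit ball, and $t_+=\max\{t,0\}$. The second-order quasitangent set to $U\subset\mathbf R^m$ is

$$Q^2_{(u,w)}U=\{w';\ d(u+tw+t^2w',U)=o(t^2)\text{ as }t\to0+\}.$$

A subset of a subspace $W$ *positively spans* $W$ if no nonzero vector of $W$ is nonnegative on it. By compactness, some finite subset then does the same.

We use two consequences of Brouwer's theorem. A continuous vector field $\Psi$ on $\rho\mathbf B$ with $\langle\alpha,\Psi(\alpha)\rangle<0$ on the boundary has a zero. An invertible linear map that sends a nonzero closed convex pointed cone into itself has an eigenvector in that cone, with positive eigenvalue (Perron–Frobenius).

A *process* is a solution $(x,u)$ of

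$$x_i=f_i(x_{i-1},u_i),\qquad u_i\in U_i,\qquad i=1,\dots,N. \tag{2.1}$$

It is convenient to let the dimension vary, $x_i\in\mathbf R^{n_i}$. Fix a process $(\bar x,\bar u)$, and let $\|u-\bar u\|$ be the largest of the distances between $u_i$ and $\bar u_i$.

**Hypothesis 2.1.** *Each $U_i$ is a metric space. Near $(\bar x_{i-1},\bar u_i)$, the map $f_i$ and its partial derivative $\partial_xf_i$ exist and are continuous in $(x,u)$.*

Put $A_i=\partial_xf_i(\bar x_{i-1},\bar u_i)$. The step $i$ is called *convex* if $U_i$ is a convex subset of a Euclidean space and $f_i$ is of class $C^1$ in both variables near $(\bar x_{i-1},\bar u_i)$. In that case we put $B_i=\partial_uf_i(\bar x_{i-1},\bar u_i)$.

A *window* is a set of consecutive steps $I=[a,b]$. Let $\Phi_I(x,u)$ be the state $x_b$ obtained from $x_{a-1}=x$ with the controls $u=(u_i)_{i\in I}$. Hypothesis 2.1 gives

$$\Phi_I(x,u)=\Phi_I(\bar x_{a-1},u)+A_b\cdots A_a(x-\bar x_{a-1})+o(|x-\bar x_{a-1}|) \tag{2.2}$$

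as $(x,u)\to(\bar x_{a-1},\bar u)$.

**Definition 2.2.** A vector $v$ is a *variation* in the window $I=[a,b]$ if there is a continuous arc $s\mapsto u(s)\in\prod_{i\in I}U_i$, defined for small $s\ge0$, such that $u(0)=\bar u$ and

$$\Phi_I(\bar x_{a-1},u(s))=\bar x_b+sv+o(s).$$

The cone of these variations is denoted by $V_I$. A variation has *order* $r\ge1$ if the arc can be chosen with $\|u(s)-\bar u\|=O(s^{1/r})$.

In general no rate is imposed on the arc. The intermediate states may therefore move much farther than the final one.

To each $\alpha\in\mathbf R^{n_N}$ we attach the adjoint sequence

$$p_N=\alpha,\qquad p_{i-1}=A_i^Tp_i. \tag{2.3}$$

Let $\Lambda$ be the closed convex cone of those $\alpha$ for which

$$\langle p_i,B_i(w-\bar u_i)\rangle\ge0\quad\text{for every convex step $i$ and every }w\in U_i. \tag{2.4}$$

We say that $\alpha$ *fails* in the window $[a,b]$ if $\langle p_b,v\rangle<0$ for some $v\in V_{[a,b]}$.

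The next lemma selects variations continuously while keeping their windows disjoint. It is related to the colourful Carathéodory theorem [8], and its proof is in the spirit of the labelled triangulations of [3].

**Lemma 2.3.** *Let $S$ be the unit sphere of $\mathbf R^d$, and let $C\subset S$ be compact and contained in a subspace of dimension $q\ge1$. Let $\mathcal Z$ be a family of pairs $(I,z)$, where $I$ is a window and $z\in\mathbf R^d$. Assume that for each $\alpha\in C$ there are $q$ pairs in $\mathcal Z$ with pairwise disjoint windows and with $\langle\alpha,z\rangle<0$.*

*Then there are finitely many pairs $(I_\sigma,z_\sigma)\in\mathcal Z$ and continuous functions $\mu_\sigma:S\to[0,\infty)$ such that, for every $\alpha\in S$:*

(a) *if $\sigma\ne\tau$, $\mu_\sigma(\alpha)>0$ and $\mu_\tau(\alpha)>0$, then $I_\sigma\cap I_\tau=\emptyset$;*

(b) *if $\mu_\sigma(\alpha)>0$, then $\langle\alpha,z_\sigma\rangle<0$;*

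(c) *if $\alpha\in C$, then $\mu_\sigma(\alpha)>0$ for some $\sigma$.*

**Proof.** For each $\alpha\in C$, list $q$ such pairs in increasing order of time. The $q$ strict inequalities persist on an open neighbourhood of $\alpha$.

The set $C$ has covering dimension at most $q-1$. So it has a finite cover by closed sets $C_\nu$, each inside one of these neighbourhoods, no $q+1$ of which have a common point. Let $(I^\nu_j,z^\nu_j)$, $j=1,\dots,q$, be the list belonging to $C_\nu$, and put

$$\theta_\nu(\alpha)=(\eta-d(\alpha,C_\nu))_+ .$$

If $\eta>0$ is small, at most $q$ of the $\theta_\nu$ are positive at any point of $S$. Moreover, $\theta_\nu(\alpha)>0$ implies $\langle\alpha,z_j^\nu\rangle<0$ for all $j$.

Let $\sigma$ be a set of $j$ indices, $1\le j\le q$. Choose $\nu(\sigma)\in\sigma$ so that $I_j^{\nu(\sigma)}$ has the greatest left end among the windows $I^\nu_j$, $\nu\in\sigma$. Define

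$$(I_\sigma,z_\sigma)=\big(I_j^{\nu(\sigma)},z_j^{\nu(\sigma)}\big),\qquad \mu_\sigma=\Big(\min_{\nu\in\sigma}\theta_\nu-\max_{\nu\notin\sigma}\theta_\nu\Big)_+,$$

where an empty maximum is zero. Then (b) is immediate. For (c), take $\sigma=\{\nu;\ \theta_\nu(\alpha)>0\}$.

Suppose that $\mu_\sigma(\alpha)$ and $\mu_\tau(\alpha)$ are positive and $\sigma\neq\tau$. Indices $\nu\in\sigma\setminus\tau$ and $\nu'\in\tau\setminus\sigma$ would give $\theta_\nu(\alpha)>\theta_{\nu'}(\alpha)>\theta_\nu(\alpha)$. So the two sets are nested, say $\tau\subset\sigma$ with $|\tau|=i<j=|\sigma|$. The window $I_\tau=I_i^{\nu(\tau)}$ ends before $I_j^{\nu(\tau)}$ begins. Since $\nu(\tau)\in\sigma$, the latter window begins no later than $I_\sigma$. This proves (a). ∎

## 3. The main results

We begin with the reachable set.

**Theorem 3.1.** *Assume Hypothesis 2.1 and let $q=\dim\Lambda$. Suppose that every nonzero $\alpha\in\Lambda$ fails in $q$ pairwise disjoint windows. Then for each $\varepsilon>0$ there is $\delta>0$ such that any points $\xi\in\bar x_0+\delta\mathbf B$ and $y\in\bar x_N+\delta\mathbf B$ are joined by a process with $\|u-\bar u\|\le\varepsilon$.*

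*If all the failures are produced by variations of order $r$, one may take $\delta=c\varepsilon^r$ for some $c>0$ and all small $\varepsilon$.*

**Proof.** Put $T_i=A_N\cdots A_{i+1}$, so that $\langle p_i,v\rangle=\langle\alpha,T_iv\rangle$. Apply Lemma 2.3 to $C=\Lambda\cap S$ and to the pairs $([a,b],T_bv)$ with $v\in V_{[a,b]}$. For the last assertion, use only variations of order $r$. We obtain $I_\sigma$, $z_\sigma$, $\mu_\sigma$, and corresponding arcs $u^\sigma(\cdot)$. If $\Lambda=\{0\}$, no pairs are needed.

The set of points of $S$ where all the $\mu_\sigma$ vanish is compact and disjoint from $\Lambda$. Hence there are finitely many convex steps $i(j)$ and points $w_j\in U_{i(j)}$ such that every point of this set has a negative product with one of the vectors

$$e_j=T_{i(j)}B_{i(j)}(w_j-\bar u_{i(j)}).$$

Extend the $\mu_\sigma$ to $\mathbf R^{n_N}$ by positive homogeneity, and put

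$$\kappa_j(\alpha)=(-\langle\alpha,e_j\rangle)_+,\qquad \phi(\alpha)=\sum_\sigma\mu_\sigma(\alpha)z_\sigma+\sum_j\kappa_j(\alpha)e_j .$$

For $\alpha\ne0$, every term has a nonpositive product with $\alpha$, and at least one has a negative product. By compactness there is $\gamma>0$ with

$$\langle\alpha,\phi(\alpha)\rangle\le-\gamma|\alpha|^2 . \tag{3.1}$$

We now realize $\phi$ by controls. For small $\alpha$, let $u'(\alpha)$ equal $u^\sigma(\mu_\sigma(\alpha))$ on each window $I_\sigma$ with $\mu_\sigma(\alpha)>0$, and $\bar u$ at all other steps. By Lemma 2.3(a) this is well defined. It is also continuous: near a given $\alpha$ the positive weights stay positive, while the remaining arcs are evaluated near $0$, where they equal $\bar u$.

Let $x_N(\xi,u)$ be the end point of the process starting at $\xi$. Apply (2.2) successively to the windows with positive weight and to the gaps between them. Only finitely many configurations of windows occur, so

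$$x_N(\bar x_0,u'(\alpha))=\bar x_N+\sum_\sigma\mu_\sigma(\alpha)z_\sigma+o(|\alpha|).$$

Define $u(\alpha)$ by changing $u'(\alpha)$ at the convex steps only:

$$u_i(\alpha)=u_i'(\alpha)+\sum_{j:\ i(j)=i}\kappa_j(\alpha)\big(w_j-u'_i(\alpha)\big).$$

For small $\alpha$ this is a convex combination of points of $U_i$. It differs from $u_i'(\alpha)$ by $\sum_{i(j)=i}\kappa_j(\alpha)(w_j-\bar u_i)+o(|\alpha|)$. The derivatives of $x_N(\xi,u)$ with respect to $\xi$ and to the controls at convex steps are continuous in all variables. Therefore

$$x_N(\xi,u(\alpha))=\bar x_N+\phi(\alpha)+o(|\alpha|)+O(|\xi-\bar x_0|). \tag{3.2}$$

By (3.1) and (3.2), there is $c'>0$ such that, for all small $\rho$,

$$\langle\alpha,\,x_N(\xi,u(\alpha))-y\rangle<0$$

whenever $|\alpha|=\rho$, $|\xi-\bar x_0|\le c'\rho$ and $|y-\bar x_N|\le c'\rho$. Thus $x_N(\xi,u(\alpha))=y$ for some $\alpha\in\rho\mathbf B$. Finally, $\|u(\alpha)-\bar u\|\to0$ as $\alpha\to0$, and this quantity is $O(|\alpha|^{1/r})$ for variations of order $r$. ∎

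We return to (1.1)–(1.3). An admissible process $(\bar x,\bar u)$ is *locally optimal* if it is optimal among the admissible processes with $(x_0,u)$ near $(\bar x_0,\bar u)$. Inactive inequalities may be discarded, so we assume $g_j(\bar x_N)=0$ for $1\le j\le k$.

Add two steps to (2.1):

$$f_0(x,u)=u,\qquad U_0=X_0,$$

$$f_{N+1}(x,u)=\big(g_0(x)-g_0(\bar x_N),\,g_1(x),\dots,g_k(x)\big)+u,\qquad U_{N+1}=\mathbf R_+^{l+1}\times\{0\}\subset\mathbf R^{k+1}.$$

Their reference controls are $\bar x_0$ and $0$, and step $0$ starts from a dummy state. For this extended system, $\Lambda$ consists of the vectors $\alpha=p_{N+1}=(\alpha_0,\dots,\alpha_k)$ such that

$$\alpha_0,\dots,\alpha_l\ge0,\qquad p_N=\sum_{j=0}^k\alpha_j\nabla g_j(\bar x_N),\qquad p_{i-1}=A_i^Tp_i,$$

and (2.4) holds. These are the Fritz John multipliers. If $X_0$ is convex, (2.4) includes the transversality condition at $\bar x_0$.

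**Theorem 3.2.** *Assume Hypothesis 2.1, let the $g_j$ be of class $C^1$, and let $(\bar x,\bar u)$ be locally optimal for (1.1)–(1.3). Then there are a nonzero $\alpha\in\Lambda$ and a set $E\subset\{0,\dots,N\}$ with*

$$|E|\le\dim\Lambda-1\le k$$

*such that*

$$\langle p_b,v\rangle\ge0\qquad\text{for all }v\in V_{[a,b]} \tag{3.3}$$

*and all windows $[a,b]\subset[0,N+1]$ disjoint from $E$.*

**Proof.** Let $q=\dim\Lambda$. If the hypothesis of Theorem 3.1 held for the extended system, controls arbitrarily close to the reference ones would reach points $(-\delta,0,\dots,0)$ with $\delta>0$. These would be admissible processes of smaller cost. So some nonzero $\alpha\in\Lambda$ does not fail in $q$ pairwise disjoint windows.

Among the windows in which $\alpha$ fails, select one with the greatest left end. Put this end into $E$, delete all windows that contain it, and repeat. The selected windows are pairwise disjoint, so the procedure stops after at most $q-1$ rounds. The step $N+1$ is never selected, because $\alpha$ is nonnegative on $U_{N+1}$ and so does not fail in $[N+1,N+1]$. ∎

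At second order, (3.3) takes the following form.

**Corollary 3.3.** *In Theorem 3.2, let the $f_i$ and $g_j$ be of class $C^2$, and let $X_0$ and the $U_i$ be closed convex subsets of Euclidean spaces. Let $[a,b]$ be disjoint from $E$, and suppose that*

$$y_{a-1}=0,\qquad y_i=A_iy_{i-1}+B_iw_i\quad(a\le i\le b),\qquad y_b=0 .$$

*Put $\zeta_i=(y_{i-1},w_i)$. Then, for all $w_i'\in Q^2_{(\bar u_i,w_i)}U_i$,*

$$\sum_{i=a}^b\big\langle p_i,\ B_iw_i'+\tfrac12f_i''(\bar x_{i-1},\bar u_i)(\zeta_i,\zeta_i)\big\rangle\ge0. \tag{3.4}$$

**Proof.** Let $u_i(t)$ be the metric projection of $\bar u_i+tw_i+t^2w_i'$ onto $U_i$. It is continuous in $t$ and differs from the projected point by $o(t^2)$. Taylor's formula gives $x_i=\bar x_i+ty_i+t^2v_i+o(t^2)$, where

$$v_{a-1}=0,\qquad v_i=A_iv_{i-1}+B_iw_i'+\tfrac12f_i''(\zeta_i,\zeta_i).$$

Since $y_b=0$, the substitution $s=t^2$ shows that $v_b\in V_{[a,b]}$. By the adjoint equation, $\langle p_b,v_b\rangle$ is the sum in (3.4). ∎

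For $b=N+1$, the condition $y_b=0$ expresses that the direction is critical. If $\dim\Lambda=1$, then $E$ is empty and we recover the classical condition on all critical directions. In general, the multiplier in (3.4) depends neither on the window nor on $w$, $w'$.

**Remark 3.4.** (i) *The bound $k$ is attained.* Choose $k+2$ vectors that positively span $\mathbf R^{k+1}$, such that the first coordinate vector is not in the span of any $k$ of them. Let $U$ be the union of their rays. Take $N=k$, $X_0=\{0\}$, $f_i(x,u)=x+u$ and $U_i=U$. Minimize the first coordinate of $x_N$, the other $k$ being required to vanish. Every admissible end point is $0$, so the zero process is optimal. Every nonzero $\alpha$ fails at each of the $k$ steps.

(ii) *Lipschitz dependence on the state is not enough.* Let $x=(c,z)\in\mathbf R^2$, $u\in\mathbf R$, $x_0=0$, $k=0$, and

$$f_i(x,u)=\big(c+|z|-\tfrac12|u|,\ u\big),\qquad g_0(x)=c+|z|.$$

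The cost equals $\frac12\sum|u_i|$, so the zero process is optimal. An adjoint sequence built from Clarke's generalized Jacobians is a positive multiple of $(1,a_i)$. At every step it is negative on one of the variations $(-\frac12,\pm1)$.

Since the $U_i$ may be function spaces, the result carries over to continuous time. Consider $\dot x=\varphi(t,x,u)$ on $[0,T]$, with $x(0)$ fixed, with measurable controls in a compact set, and with $\varphi$, $\partial_x\varphi$ continuous. Impose (1.1) and (1.3) at $x(T)$. Define variations on an interval $[a,b]$ as in Definition 2.2, using the $L^1$ distance between controls.

**Corollary 3.5.** *Let $(\bar x,\bar u)$ be locally optimal for this problem in the $L^1$ distance. Then there are $\alpha\ne0$, with $\alpha_0,\dots,\alpha_l\ge0$, and a set $E\subset[0,T]$ of at most $k$ instants, with the following property. The solution of*

$$-\dot p=\partial_x\varphi(t,\bar x,\bar u)^Tp,\qquad p(T)=\sum_j\alpha_j\nabla g_j(\bar x(T))$$

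*satisfies $\langle p(b),v\rangle\ge0$ for every variation $v$ on every interval $[a,b]$ disjoint from $E$.*

**Proof.** Suppose that every unit vector $\alpha$ with the stated signs fails on $k+1$ pairwise disjoint compact intervals. By compactness, finitely many intervals suffice for all $\alpha$. Cut $[0,T]$ at their ends. The flow maps over the pieces form a system (2.1) that satisfies Hypothesis 2.1. Theorem 3.1 then contradicts optimality, as in the proof of Theorem 3.2.

So some $\alpha$ has no $k+1$ disjoint intervals of failure. By the selection procedure above, every finite family of its intervals of failure is met by $k$ points. Compactness of $[0,T]^k$ gives $k$ points that meet all of them. ∎

Needle variations give Pontryagin's condition for this $p$. The corollary also shows that variations which cannot be summed, such as those of [12], obstruct a common multiplier at no more than $k$ instants.

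## 4. The stationary case

From now on $f_i=f$ and $U_i=U\subset\mathbf R^m$, with $0\in U$ and $f(0,0)=0$. The state space is $\mathbf R^n$, the reference process is zero, and Hypothesis 2.1 is in force. Put $A=\partial_xf(0,0)$ and, when it exists, $B=\partial_uf(0,0)$.

Let $x_N(u)$ be the state reached from $0$ in $N$ steps, and let

$$R_N(\varepsilon)=\{x_N(u);\ u\in U^N,\ \|u\|\le\varepsilon\}.$$

Let $V_N$ be the cone of variations in a window of length $N$, and $V=\bigcup_NV_N$. Inserting a zero control at the beginning or at the end shows that

$$V_N\subset V_{N+1},\qquad AV_N\subset V_{N+1}.$$

Both operations preserve the order of a variation.

**Definition 4.1.** (a) The system is *locally controllable* if, for some $N$, the set $R_N(\varepsilon)$ is a neighbourhood of $0$ for every $\varepsilon>0$.

(b) It is *accessible* if, for some $N$, the set $R_N(\varepsilon)$ has nonempty interior for every $\varepsilon>0$.

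(c) It is *tame* if, near the origin, $f$ and $U$ are definable in one o-minimal structure on the real field [16].

Analytic $f$ and semialgebraic $U$ give a tame system. If in addition $0$ lies in the closure of $\operatorname{int}U$, accessibility means that, for some $N$, an $n\times n$ minor of $\partial x_N/\partial u$ does not vanish identically near $0$. Periodic reference processes are covered by composing the maps over one period.

**Lemma 4.2.** *Let $A$ be invertible, and let $W$ be an $A$-invariant subspace that is positively spanned by a subset of $V$. Let $\pi$ be the orthogonal projection onto $W$. Then there is $M$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that, for any $\xi\in\delta\mathbf B$ and $y\in W\cap\delta\mathbf B$, some process with $\|u\|\le\varepsilon$ has $x_0=\xi$ and $\pi x_M=y$.*

*If the spanning variations have order $r$, one may take $\delta=c\varepsilon^r$ for small $\varepsilon$.*

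**Proof.** A finite subset $\Sigma$ of some $V_L$ positively spans $W$. So does $A^j\Sigma$ for every $j\ge0$, because $A$ is an automorphism of $W$. Take $M=nL$ and add the final step $x\mapsto\pi x$. Every nonzero $\alpha\in W$ then fails in each of the $n$ consecutive windows of length $L$. Since $\dim\Lambda\le n$, Theorem 3.1 applies. ∎

**Lemma 4.3.** *Let the system be tame. Suppose that $u^j\to0$ in $U^N$, that $x_N(u^j)\ne0$, and that $x_N(u^j)/|x_N(u^j)|\to v$. Then $v\in V_N$. If $f$ is analytic and $U$ is semialgebraic, then $v$ has finite order.*

**Proof.** The point $(0,v)$ lies in the closure of the definable set of pairs $(u,x_N(u)/|x_N(u)|)$, with $u$ small and $x_N(u)\ne0$. Curve selection [16] gives a continuous definable arc $u(t)$, with $u(0)=0$, along which $x_N\ne0$ for $t>0$ and $x_N/|x_N|\to v$.

By the monotonicity theorem, $s=|x_N(u(t))|$ is strictly increasing near $t=0$. Taking $s$ as the parameter gives $x_N=sv+o(s)$. In the analytic case the arc is subanalytic, so $\|u\|=O(s^{1/r})$ for some integer $r$. ∎

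For a tame system, $p\in V^+$ therefore means that $p$ supports the reachable sets tangentially:

$$\text{for every }N,\qquad\langle p,x_N(u)\rangle\ge-o(|x_N(u)|)\quad\text{as }u\to0\text{ in }U^N. \tag{4.1}$$

**Theorem 4.4.** *A tame system with invertible $A$ is locally controllable if and only if both of the following hold:*

(i) *it is accessible;*

(ii) *there are no $\lambda>0$ and $p\ne0$ that satisfy $A^Tp=\lambda p$ and (4.1).*

**Proof.** If the system is locally controllable in $N$ steps, it is accessible, and $V_N=\mathbf R^n$ by Lemma 4.3. So (i) and (ii) hold.

Conversely, assume (i) and (ii). The subspace $W=\operatorname{span}V$ is invariant under $A$, so $W^\perp$ is invariant under $A^T$.

*We first show that $V$ positively spans $W$.* Otherwise $V^+\cap W$ is a nonzero closed convex pointed cone, invariant under $(A|_W)^T$. It contains an eigenvector $\alpha$ of this map, with eigenvalue $\lambda>0$. This means that $(A^T-\lambda I)\alpha\in W^\perp$.

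If $\lambda$ is an eigenvalue of $A^T|_{W^\perp}$, a corresponding eigenvector lies in $V^+$ and contradicts (ii). If it is not, there is $\beta\in W^\perp$ with $(A^T-\lambda I)(\alpha+\beta)=0$. Then $p=\alpha+\beta$ contradicts (ii).

*Next we show that small reachable states can be steered back to $0$.* Let $M$ be given by Lemma 4.2, and $N$ by (i). There is $\varepsilon_0>0$ such that

$$R_{N+M}(\varepsilon_0)\cap W^\perp=\{0\}. \tag{4.2}$$

Indeed, otherwise Lemma 4.3 would give a unit vector in $V\cap W^\perp$.

Let $\varepsilon\le\varepsilon_0$ be so small that $\partial_x\Phi_{[1,M]}(x,u)$ is invertible for $|x|\le\varepsilon$ and $\|u\|\le\varepsilon$. Take $\delta\le\varepsilon$ from Lemma 4.2, and then $\varepsilon'\le\varepsilon$ with $R_N(\varepsilon')\subset\delta\mathbf B$. By Lemma 4.2, each $\xi\in R_N(\varepsilon')$ can be steered into $W^\perp$ in $M$ steps by a control $u$ with $\|u\|\le\varepsilon$. By (4.2), the point reached is $0$.

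Finally, use (i) to choose $\xi$ in the interior of $R_N(\varepsilon')$. With the corresponding $u$ fixed, $\Phi_{[1,M]}(\cdot,u)$ maps each small neighbourhood of $\xi$ onto a neighbourhood of $0$. Hence $0\in\operatorname{int}R_{N+M}(\varepsilon)$. The horizon $N+M$ does not depend on $\varepsilon$. ∎

**Corollary 4.5.** *For a tame system, local controllability is equivalent to accessibility in each of the following cases:*

(a) *$A$ has no eigenvalue in $[0,\infty)$;*

(b) *$f$ is of class $C^1$, $0\in\operatorname{int}U$, and $\operatorname{rank}[\lambda I-A,\ B]=n$ for all real $\lambda\ge0$.*

**Proof.** Case (a) is immediate. In case (b), the rank condition at $\lambda=0$ gives a matrix $K$ such that $A+BK$ is invertible. Replacing $f$ by $f(x,Kx+u)$ affects neither property.

The new system has $\operatorname{im}B\subset V$, so every $p\in V^+$ satisfies $B^Tp=0$. If also $(A+BK)^Tp=\lambda p$ with $\lambda>0$, then $A^Tp=\lambda p$, and the rank condition gives $p=0$. Now apply Theorem 4.4. ∎

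Hautus' test for the linearization requires the rank condition at every complex $\lambda$. By (b), only the half-line $[0,\infty)$ matters for an accessible tame system.

**Remark 4.6.** The half-line cannot be reduced. Let $A$ be invertible, and let $A^Tp=\lambda p$ and $B^Tp=0$, with $\lambda>0$ and $p\ne0$. Take an orthogonal basis $e_1=p,e_2,\dots,e_n$, let $t$ be the first coordinate of $u$, and put

$$f(x,u)=Ax+Bu+\sum_{j=1}^nt^{2j}e_j .$$

This system has the given linearization and satisfies $\langle p,x_N\rangle\ge0$. It is accessible: the values of $\partial f/\partial t$ on any interval span $\mathbf R^n$, so one can choose $n$ independent columns of $\partial x_n/\partial u$, one at each step. For $\lambda=0$, the scalar system $f=u^2$ is accessible and not locally controllable.

Invertibility is also needed in Theorem 4.4. If $f(x,u)=u$ and $U$ is the plane minus an open quadrant, then (i) and (ii) hold but the system is not locally controllable.

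**Corollary 4.7.** *Let $f$ be analytic, $U$ semialgebraic and $A$ invertible, and suppose that the system is locally controllable. Then there is an integer $r\geq1$ with the following property. Every system $\tilde f$ with the same control set, which satisfies Hypothesis 2.1 and*

$$\tilde f(x,u)-f(x,u)=o(|(x,u)|^r),$$

*is locally controllable. Its reachable sets satisfy $\tilde R_M(\varepsilon)\supset c\varepsilon^r\mathbf B$ for some $M$, some $c>0$ and all small $\varepsilon$.*

**Proof.** By Lemma 4.3, the coordinate vectors and their negatives are variations of a common order $r$ in some $V_N$. The system $\tilde f$ has the same matrix $A$. Induction on the steps gives $\tilde x_N(u)-x_N(u)=o(\|u\|^r)$. So the same arcs produce the same variations for $\tilde f$. Apply Lemma 4.2 with $W=\mathbf R^n$. ∎

**Corollary 4.8.** *Let $Y_0,\dots,Y_m$ be analytic vector fields near $0\in\mathbf R^n$ whose Lie algebra has rank $n$ at $0$. Suppose that $Y_0(0)=0$ and that $Y_0'(0)$ has no real eigenvalue. Then there is $T>0$ such that, for every neighbourhood $O$ of $0$, the solutions of*

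$$\dot x\in\{Y_0(x),\dots,Y_m(x)\},\qquad x(0)=0,$$

*that stay in $O$ reach a full neighbourhood of $0$ at time $T$.*

**Proof.** By Krener's theorem [22], there are indices $j_1,\dots,j_n$ such that the map $t\mapsto e^{t_nY_{j_n}}\circ\cdots\circ e^{t_1Y_{j_1}}(0)$ has rank $n$ at arbitrarily small points $t$ with positive coordinates. Choose $h>0$ so small that $A=e^{hY_0'(0)}$ has no real eigenvalue. Put $U=[0,h/n]^n$ and

$$f(x,t)=e^{t_nY_{j_n}}\circ\cdots\circ e^{t_1Y_{j_1}}\circ e^{(h-t_1-\dots-t_n)Y_0}(x).$$

This discrete system is tame and accessible in one step, so Corollary 4.5(a) applies. For small controls the continuous trajectories stay in $O$. ∎

When $A$ has positive eigenvalues, condition (4.1) involves all horizons, and we do not claim that it can be tested in general. At second order it becomes explicit, and tameness is not needed.

Let $f$ be of class $C^2$ and let $U$ be a closed cone, not necessarily convex. A *loop* is a finitely supported sequence $\zeta_i=(y_{i-1},w_i)$, $i\in\mathbf Z$, with $w_i\in U$ and $y_i=Ay_{i-1}+Bw_i$. For $\lambda\in\mathbf C\setminus\{0\}$ and $p\in\mathbf C^n$, let $H$ be the Hessian of $p^Tf$ at the origin, and put

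$$J(\zeta)=\sum_i\lambda^{-i}\zeta_i^TH\zeta_i,\qquad P(z)=\begin{pmatrix}\operatorname{adj}(zI-A)B\\ \det(zI-A)\,I\end{pmatrix},\qquad \Pi(z)=P(\lambda/z)^THP(z).$$

**Theorem 4.9.** *Let $f$ be of class $C^2$, $U$ a closed cone and $A$ invertible. The inclusion $R_N(\varepsilon)\supset c\varepsilon^2\mathbf B$ holds for some $N$, some $c>0$ and all small $\varepsilon$ if and only if neither of the following exists:*

(a) *$\lambda\in\mathbf C$ and $p\in\mathbf C^n\setminus\{0\}$ with $A^Tp=\lambda p$, $p^TBw=0$ on $U$, and $J=0$ on all loops;*

(b) *$\lambda>0$ and $p\in\mathbf R^n\setminus\{0\}$ with $A^Tp=\lambda p$, $p^TBw\ge0$ on $U$, and $J\ge0$ on all loops.*

*If $U=\mathbf R^m$, the condition on loops in* (a) *is equivalent to $\Pi\equiv0$. The condition on loops in* (b) *is equivalent to $\Pi(z)$ being positive semidefinite on the circle $|z|=\sqrt\lambda$.*

**Proof.** Suppose that the inclusion holds. Fix a unit vector $e$, and choose controls $u^\varepsilon$ with $\|u^\varepsilon\|\le\varepsilon$ and $x_N=c\varepsilon^2e$. Along a subsequence, $(x_{i-1},u_i^\varepsilon)/\varepsilon$ converges to a loop $\zeta$ supported in $[1,N]$. If $A^Tp=\lambda p$, Taylor's formula gives

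$$c\varepsilon^2p^Te=\sum_{i=1}^N\lambda^{N-i}p^TBu_i^\varepsilon+\tfrac12\varepsilon^2\lambda^NJ(\zeta)+o(\varepsilon^2).$$

Under (a) this gives $p^Te=0$ for every $e$. Under (b) it gives $p^Te\ge0$ for every $e$. Both contradict $p\ne0$.

For the converse, let $\Sigma$ consist of the vectors $A^jBw$ with $w\in U$, and of the vectors $A^jv(\zeta)$, where $j\ge0$, $\zeta$ is a loop supported in some $[1,L]$, and

$$v(\zeta)=\tfrac12\sum_{i=1}^LA^{L-i}f''(0,0)(\zeta_i,\zeta_i).$$

The controls $sw$ and $(\sqrt s\,w_i)$ show that all these vectors are variations of order $2$. If $A^Tp=\lambda p$, then $p^Tv(\zeta)=\frac12\lambda^LJ(\zeta)$.

The cone $\Sigma^+$ is invariant under $A^T$. If it contains a line, then $\Sigma^\perp$ is a nonzero invariant subspace, and an eigenvector in its complexification satisfies (a). If it is nonzero and pointed, the Perron–Frobenius theorem gives (b). So when neither (a) nor (b) occurs, $\Sigma$ positively spans $\mathbf R^n$. Lemma 4.2 with $r=2$ gives the inclusion.

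Now let $U=\mathbf R^m$, and write $\hat\zeta(z)=\sum\zeta_iz^{-i}$. Loops are characterized by $(zI-A)\hat y=B\hat w$. Hence every loop satisfies

$$\hat\zeta=P\hat w/\det(zI-A).$$

Conversely, $P\omega$ is the transform of a loop for every real vector Laurent polynomial $\omega$. The symmetric bilinear form associated with $J$ is the constant term of $\hat\zeta'(\lambda/z)^TH\hat\zeta(z)$.

It follows that $\Pi\equiv0$ implies $J=0$. If $J=0$, its bilinear form vanishes. Testing it on $P\omega$ and $P\omega'$, with $\omega$, $\omega'$ monomials times coordinate vectors, shows that every coefficient of $\Pi$ is zero.

Finally let $\lambda>0$ and $p$ be real. On $|z|=\sqrt\lambda$ we have $\lambda/z=\bar z$. So $\Pi=P^*HP$ there, and $J(\zeta)$ is the mean of $\hat\zeta^*H\hat\zeta$ over this circle. Thus $\Pi\ge0$ on the circle implies $J\ge0$.

Conversely, suppose $J\ge0$. Splitting complex loops into real and imaginary parts shows that the mean of $\omega^*\Pi\omega$ is nonnegative for every complex vector Laurent polynomial $\omega$. For $|z_0|=\sqrt\lambda$ and $\omega_0\in\mathbf C^m$, take

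$$\omega(z)=L^{-1/2}\sum_{j=0}^{L-1}(z/z_0)^j\omega_0 .$$

As $L\to\infty$, Fejér's theorem gives $\omega_0^*\Pi(z_0)\omega_0\ge0$. ∎

For $U=\mathbf R^m$ the test quantifies over finitely many real variables, and the horizon no longer appears. It is therefore decidable when the first and second derivatives of $f$ at the origin are rational.
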